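\documentclass{siamart250211}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\newsiamremark{remark}{Remark}
\newsiamthm{assumption}{Assumption}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\din}{\Delta_{\mathrm{in}}}
\newcommand{\dout}{\Delta_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Newton-PIPG with a Horizon Step: Quadratic Programs in Optimal Control in Subpolynomial Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Newton-PIPG with a Horizon Step}{}
\maketitle

\begin{abstract}
The Newton-PIPG method of Luo, Yu, Fazel, and A\c{c}{\i}kme\c{s}e solves set-constrained quadratic programs from optimal control. Its residual is known to tend to zero, and it converges quadratically near a regular solution, but its convergence theorem does not bound the time needed to reach a given accuracy. We add one update, the horizon step, and prove such a bound. For horizon $N$ and any fixed stage dimension, the new method reaches residual $\epsilon$ in time $N^{o(1)}\log^2(1/\epsilon)$ on $O(N)$ processors. The only hypothesis on the instance is that a primal-dual solution exists. In particular, the stage constraints may be arbitrary closed convex sets given by their projections, and no constraint qualification, strict complementarity, or strong convexity is needed. The corresponding bound for interior-point methods grows like $\sqrt N$. Quadratic convergence at regular solutions is retained. The proof treats the optimality conditions as a chain of passive elements, and shows that an interval of this chain either damps disturbances or can be simulated by chains of smaller dimension.
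\end{abstract}

\section{Introduction}
Model predictive control and sequential convex programming spend most of their time on quadratic programming (QP) problems in which only consecutive time points are coupled. When the horizon is long, it is natural to give each time point its own processor. This raises the question of how quickly such a problem can then be solved in the worst case.

We study the following problem.
\newline
\textbf{Problem 1}:
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\underset{z}{\text{minimize}} & \frac12 z^\top Pz+q^\top z\\
\text{subject to} & A_iz_i+B_iz_{i+1}-g_i\in\K_i,\quad i=0,\dots,N,\\
& z_i\in\D_i,\quad i=0,\dots,N+1.
\end{array}
\end{equation}
The vector $z_i$ collects the state and input at time $i$, and $P=\operatorname{blkdiag}(P_0,\dots,P_{N+1})$ is symmetric positive semidefinite. Each $\K_i$ is the product of a zero cone and a nonnegative orthant, and each $\D_i$ is a nonempty closed convex set. We abbreviate the first group of constraints as $Hz-g\in\K$ and the second as $z\in\D$. The \emph{stage dimension} $d$ is an upper bound on the number of variables plus the number of constraint rows at one time point. It is fixed throughout, while $N$ and the accuracy vary.

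Two families of methods are commonly applied to Problem 1. An iteration of an operator-splitting method, such as the Proportional-Integral Projected Gradient (PIPG) method \cite{yu2022}, is fully parallel. However, it passes information only between nearby time points, and the number of iterations depends on the conditioning. An interior-point method solves a block tridiagonal system in each iteration \cite{wright1993,wang2010}, which takes $O(\log N)$ parallel time \cite{nielsen2014}. Its worst-case guarantee is $O(\sqrt N\log(1/\epsilon))$ iterations \cite{nesterov1994}, and it needs a barrier for every $\D_i$.

Luo, Yu, Fazel, and A\c{c}{\i}kme\c{s}e \cite{luo2025} combined PIPG with Newton steps on its fixed-point equation. Their main theorem has two parts. The residual of the hybrid method tends to zero whenever a primal-dual solution exists, and the convergence is eventually quadratic under a constraint qualification and strict complementarity.

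Our main result, Theorem \ref{thm:main}, makes the first part quantitative under the same hypothesis and keeps the second. When a Newton step is rejected, we compare the PIPG update with a new update, the \emph{horizon step}. The resulting method is deterministic and reaches residual $\epsilon$ in time
\begin{equation}\label{eq:headline}
\exp\big(C\sqrt{\log N\log\log N}\big)\,\mathcal L^2=N^{o(1)}\mathcal L^2
\end{equation}
on $O(N)$ processors. Here $C$ depends only on $d$, and $\mathcal L$ is $\log(1/\epsilon)$ plus logarithms of the scale of the data, the step sizes, and the initial distance to a solution. The total work is therefore $N^{1+o(1)}\mathcal L^2$. For boxes, balls, second-order cones, and other semialgebraic sets of bounded description, $\mathcal L^2$ improves to $\mathcal L\log\mathcal L$. The constant $C$ is large, so the result concerns worst-case complexity, and we report no numerical experiments.

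\subsection{Related Work}
The acceptance test for Newton steps and the local analysis are taken from \cite{luo2025}, which builds on SuperMann \cite{themelis2019}. Later work gives local rates under weaker regularity. This includes linear rates for splitting methods under strict complementarity \cite{ding2026,li2026} and superlinear rates for Newton-type methods under H\"olderian error bounds \cite{lee2026}. These results depend on local constants of the instance and give no worst-case bound in $N$.

Parallel-in-time methods for optimal control speed up the linear-quadratic subproblem inside an outer Newton, interior-point, or splitting iteration \cite{nielsen2014,sarkka2023,iacob2024,zhang2026}. They do not improve the worst-case number of outer iterations. Overlapping Schwarz methods rely on decay of sensitivity along the horizon, which is derived from uniform controllability and second-order conditions \cite{na2022}. Guarantees for parallel Newton methods on nonlinear recurrences rely on stability in a similar way \cite{gonzalez2026}. We assume no such decay. One can also tabulate the stages on a grid and compose the tables in parallel, but then the number of processors is a power of $N/\epsilon$ whose exponent grows with $d$.

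The closest complexity results concern total work. Dong, Lee, and Ye \cite{dong2021} solve linear programs of small treewidth in nearly linear time, and extend this to convex sets with barriers. Gu, Song, and Zhang \cite{gu2023} allow quadratic objectives. Both methods take on the order of $\sqrt N$ consecutive steps along a central path. Dong, Jiang, Lee, Padmanabhan, and Ye \cite{dong2022} minimize sums of low-dimensional convex functions with a nearly linear number of oracle calls, made one after another. We know of no earlier method for Problem 1 that combines almost linear work with subpolynomial parallel time, even when the $\D_i$ are balls and second-order cones.

Several of our tools are classical. The passage from monotone relations to nonexpansive maps is due to Minty \cite{minty1962}, and its use port by port comes from network theory \cite{fettweis1986}. We use the damping of Browder \cite{browder1967}, the ellipsoid method for contractions \cite{huang1999}, and multiplicative weights \cite{arora2012}. Iterating on a whole guessed signal is the idea behind waveform relaxation \cite{lelarasmee1982}. The new ingredients are the alternative in Lemma \ref{lem:probe}, the reduction of dimension in Lemma \ref{lem:wave}, and the recursion that combines them.

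\subsection{Road Map}
Section \ref{sec:background} collects the facts we use about PIPG, Newton-PIPG, and multiplicative weights. Section \ref{sec:horizon} constructs the horizon step and bounds its cost. The hybrid method and the main theorem are in Section \ref{sec:global}. Section \ref{sec:restrictions} describes the limits of the result.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\pi_{\X}$ for the projection onto a closed convex set $\X$, and $N_{\X}$ for its normal cone. The letter $C$ and the constants in $O(\cdot)$ depend only on $d$, and $C$ may change from one occurrence to the next. For $n\ge5$ we put
\[
W(n)=\exp\big(C\sqrt{\log n\log\log n}\big),
\]
so that $W(n)$ absorbs fixed powers of $\log n$. \emph{Time} means parallel time on a shared-memory machine with $O(1)$ processors per time point. Exact real arithmetic operations, comparisons, square roots, and projections onto a single $\D_i$ have unit cost.

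\section{Background}\label{sec:background}
Let $x=(z,w)$, let $\K^\circ$ be the polar cone of $\K$, and set
\[
\X=\D\times\K^\circ,\qquad F(x)=(Pz+q+H^\top w,\ g-Hz).
\]
The operator $F+N_{\X}$ is monotone, and its zeros are the primal-dual solutions of Problem 1.

\subsection{Proportional-Integral Projected Gradient}
The PIPG operator $T(z,w)=(z^+,w^+)$ of \cite{yu2022} is given by
\[
z^+=\pi_\D[z-\alpha(Pz+q+H^\top w)],\qquad w^+=\pi_{\K^\circ}[w+\beta(H(2z^+-z)-g)],
\]
and its residual is $Rx=Tx-x$. We always take $\alpha,\beta>0$ with $\alpha(\|P\|+\beta\|H\|^2)<1$. By a Schur complement, the matrix
\[
M=\begin{bmatrix}\frac1\alpha I-P&-H^\top\\-H&\frac1\beta I\end{bmatrix}
\]
is then positive definite. It defines an inner product $\ip{\cdot}{\cdot}_M$ and a norm $\|\cdot\|_M$. The following facts are standard.

\begin{lemma}\label{lem:pipg}
The set $\Fix(T)$ is the set of zeros of $F+N_{\X}$. For all $x,x'$,
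\begin{equation}\label{eq:firm}
\ip{Rx-Rx'}{x'-x}_M\ge\|Rx-Rx'\|_M^2,\qquad \|R(Tx)\|_M\le\|Rx\|_M.
\end{equation}
If $e\in F(x)+N_{\X}(x)$, then $\|Rx\|_M\le\|M^{-1}\|^{1/2}\|e\|$.
\end{lemma}

\begin{proof}
The optimality conditions of the two projections say that $Tx$ is characterized by $-MRx\in(F+N_{\X})(Tx)$. This identifies $\Fix(T)$. Monotonicity at $Tx$ and $Tx'$ gives the first inequality in \eqref{eq:firm}. Hence $T$ is nonexpansive in $\|\cdot\|_M$, which gives the second. Monotonicity at $x$ and $Tx$ gives $\|Rx\|_M^2\le-\ip{e}{Rx}$, and the last claim follows.
\end{proof}

\subsection{Newton-PIPG}
The Newton step at $x$ is $(I-J_T(x))^{-1}Rx$, where $J_T$ is the Jacobian of $T$. Following \cite{luo2025}, we replace $J_T(x)$ by zero where this expression is undefined. The local theory uses the following property.

\begin{assumption}[Regular solution]\label{as:regular}
The operator $T$ has a unique fixed point $x^\star$, its Jacobian exists and is Lipschitz near $x^\star$, and $I-J_T(x^\star)$ is nonsingular.
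\end{assumption}

For the strongly convex problems considered there, \cite[Section 3]{luo2025} derives Assumption \ref{as:regular} from an extended linear independence constraint qualification, conditions on the stage sets, and strict complementarity. Under Assumption \ref{as:regular}, the usual Newton estimates \cite[Section 4.1]{luo2025} give a constant $c_\star$, depending on the instance, such that the Newton step $\Delta x$ at every $x$ near $x^\star$ satisfies
\begin{equation}\label{eq:newton}
\|R(x+\Delta x)\|_M\le c_\star\|Rx\|_M^2,\qquad \|x+\Delta x-x^\star\|_M\le c_\star\|x-x^\star\|_M^2 .
\end{equation}
We use Assumption \ref{as:regular} only in the last part of Theorem \ref{thm:main}.

\subsection{Multiplicative Weights}
We need the following form of \cite[Theorem 2.1]{arora2012}.

\begin{theorem}\label{thm:mw}
Let $\mathcal A$ be a set of at most $2n$ vectors, and let $\bar t\ge4\ln(2n)$. Let $\ell^1,\dots,\ell^{\bar t}$ be vectors, possibly chosen adaptively, with $|\ip{\ell^t}{a}|\le1$ for all $a\in\mathcal A$. Let $a^t$ be the average of the elements $a\in\mathcal A$ with weights proportional to $\prod_{s<t}\big(1-\sqrt{\ln(2n)/\bar t}\,\ip{\ell^s}{a}\big)$. Then
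\[
\sum_{t=1}^{\bar t}\ip{\ell^t}{a^t-a}\le2\sqrt{\bar t\ln(2n)}\qquad\text{for all }a\in\conv\mathcal A.
\]
\end{theorem}

\section{Horizon Step for PIPG}\label{sec:horizon}
We first develop a solver for chains of passive elements, and apply it to Problem 1 in Section \ref{sec:qp}. The solver divides the chain into $m$ blocks. To coordinate the blocks, it needs the response of each block to $m^{C}$ different boundary conditions. Computing all these responses recursively would be too slow. We show that polylogarithmically many recursive calls suffice to split a block into a few pieces, each of which is either negligible or can be simulated by chains of smaller dimension. The factor $m^C$ is then paid once per dimension, and only a polylogarithmic factor is paid per level of recursion.

\subsection{Passive Chains}
A \emph{chain} of length $n$ has \emph{cuts} $0,\dots,n$ and \emph{links} $1,\dots,n$. Cut $j$ carries a Euclidean space $V_j=V_j^+\times V_j^-$ of \emph{states}, with the quadratic form
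\[
Q(\xi)=\ip{\xi}{J\xi}=\|\xi^+\|^2-\|\xi^-\|^2,\qquad J=\operatorname{blkdiag}(I,-I).
\]
One may think of $\xi^+$ as a signal moving to the right, $\xi^-$ as a signal moving to the left, and $Q$ as the net power. Link $j$ is a map $S_j:V_{j-1}^+\times V_j^-\to V_{j-1}^-\times V_j^+$. A pair $(\xi_{j-1},\xi_j)$ \emph{lies on} the link if $(\xi_{j-1}^-,\xi_j^+)=S_j(\xi_{j-1}^+,\xi_j^-)$.

A \emph{trajectory} on an interval $[u,v]$ is a sequence $(\xi_u,\dots,\xi_v)$ whose consecutive pairs lie on the links. Its \emph{input} is $(\xi_u^+,\xi_v^-)$ and its \emph{output} is $(\xi_u^-,\xi_v^+)$. The chain is \emph{closed} if $V_0=V_n=\{0\}$. Its \emph{width} is $\max_j\dim V_j$, which will always be at most $2d$.

\begin{definition}
Let $0\le\gamma\le\frac12$. A chain is $\gamma$-passive if, for each $j$, the difference $\Delta$ of any two pairs on link $j$ satisfies
\begin{equation}\label{eq:passive}
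Q(\Delta_{j-1})-Q(\Delta_j)\ge\gamma\big(\|\Delta_{j-1}\|^2+\|\Delta_j\|^2\big).
\end{equation}
\end{definition}

In terms of the input and output parts of $\Delta$, condition \eqref{eq:passive} reads $(1+\gamma)\|\dout\|^2\le(1-\gamma)\|\din\|^2$. So $S_j$ has Lipschitz constant at most $1-\gamma/2$. Conversely, multiplying nonexpansive links by $1-2\gamma$ makes them $\gamma$-passive. In a closed chain, each coordinate of each state is an input of one link and an output of another. The links thus define a single map $\mathcal S$ on $\prod_jV_j$, whose fixed points are the trajectories. For $\gamma>0$ this map is a contraction, and the trajectory exists and is unique.

A \emph{frame} at a cut is a coordinate system $\xi\mapsto\Lambda(\xi-\bar\xi)$ with $\Lambda^\top J\Lambda=J$. Its \emph{center} is $\bar\xi$ and its \emph{norm} is $\|\Lambda\|=\|\Lambda^{-1}\|$. A change of frame alters the split into input and output, but it preserves the value of $Q$ on differences. We call the original coordinates \emph{standard}. A \emph{query} is an evaluation of some $S_j$ in standard coordinates, up to a stated tolerance.

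\begin{lemma}\label{lem:eval}
Take a $\gamma$-passive link, $\gamma>0$, and frames of norm at most $\lambda$ at its two cuts. In these frames the link is again an everywhere defined nonexpansive map from inputs to outputs.

Suppose that the two centers, a given input in the frames, and some pair on the link all have norm at most $E$, and let $0<\tau\le E$. Then the pair with the given input can be computed with error $\tau$, in both coordinate systems, by $O(\log(\lambda E/(\gamma\tau)))$ queries and operations. The queries are made at points of norm at most $C\lambda^2E$, with tolerance $\gamma^2\tau/(C\lambda)$.
\end{lemma}

\begin{proof}
Let $y$ be the standard input. Up to a constant vector, the new input is $Uy+U'S(y)$, where $[U\ U']$ is the first block row of a matrix preserving $\|\din\|^2-\|\dout\|^2$. Hence $UU^\top-U'U'^\top=I$, so $U$ is invertible and $\|U^{-1}U'\|\le1$. Prescribing the new input gives an equation $y=\Phi(y):=U^{-1}(a-U'S(y))$, and $\Phi$ has Lipschitz constant at most $1-\gamma/2$. There is thus a unique solution $y^\star$. Nonexpansiveness follows from \eqref{eq:passive}. Comparison with the pair of norm at most $E$ then gives $\|y^\star\|\le C\lambda^2E$.

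Put $\tau'=\gamma^2\tau/(C\lambda)$, and run the ellipsoid method in a ball of radius $C\lambda^2E$ that contains the ball of radius $\tau'$ about $y^\star$. A center outside the large ball is cut off without a query. At any other center $y$, compute $e$ within $\tau'$ of $y-\Phi(y)$, and let $t=\|y-y^\star\|$. Then $\gamma t/2-\tau'\le\|e\|\le2t+\tau'$. If $\|e\|\le17\tau'/\gamma$, then $t\le36\tau'/\gamma^2$, and we stop with the required accuracy. Otherwise $t\ge8\tau'/\gamma$, and every $y'$ within $\tau'$ of $y^\star$ satisfies
\[
\ip{e}{y-y'}\ge\gamma t^2/2-\tau't-\tau'(2t+\tau')>0 .
\]
So cutting with $e$ keeps the small ball. The volume falls by a fixed factor at each step, which bounds the number of steps.
\end{proof}

To \emph{restrict} a link is to choose frames, prescribe some of the input coordinates, and discard some of the output coordinates. Discarding outputs can only increase $\|\din\|^2-\|\dout\|^2$. A restriction with frames of norm at most $\lambda$ is therefore $\gamma/\lambda^2$-passive, and the frame at a cut where no coordinate remains does not affect this constant. A restriction of a restriction is again a restriction, since a frame on the remaining coordinates can be extended by the identity.

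In particular, choose frames at $u$ and $v$, prescribe the input of $[u,v]$, and discard its output. The result is a closed chain that is $\gamma$-passive with the \emph{same} $\gamma$. Every input thus determines exactly one trajectory on $[u,v]$. For the difference $\Delta$ of two trajectories, $Q(\Delta_j)$ is nonincreasing in $j$, and summing \eqref{eq:passive} gives
\begin{equation}\label{eq:energy}
\|\dout\|^2+\gamma\sum_{j=u}^v\|\Delta_j\|^2\le\|\din\|^2+\sigma
\end{equation}
with $\sigma=0$. Here input and output are measured in any end frames, and the sum in standard coordinates. A sequence $\xi^\star$ is \emph{$\sigma$-admissible} if \eqref{eq:energy} holds for its difference with every trajectory on every interval.

The next lemma shows that a set on which $Q$ nearly vanishes is small in a suitable frame.

\begin{lemma}\label{lem:shrink}
There is $\theta\in(0,1)$, depending only on $d$, and for each state space there is a finite list of matrices $\Lambda$ with $\Lambda^\top J\Lambda=J$ and $\|\Lambda\|\le32$, such that the following holds. Let $Y$ be a nonempty finite subset of the ball of radius $2s$ with $|Q(y-y')|\le\theta s^2$ for all $y,y'\in Y$. Then $\Lambda Y$ has diameter at most $s/4$ for some $\Lambda$ in the list.
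\end{lemma}

\begin{proof}
We may take $s=1$ and fix one of the finitely many signatures. Let the list be a $\frac1{64}$-net of the compact set of all such matrices $\Lambda$. If no $\theta$ works, a sequence of counterexamples with $\theta\to0$ has a Hausdorff limit $Y$ on whose differences $Q$ vanishes. By polarization, $Q$ vanishes on the span $Z$ of $Y-Y$. Hence $JZ$ is orthogonal to $Z$, and $Z_0=(Z\oplus JZ)^\perp$ is invariant under $J$. For $e,e'\in Z$ and $f\in Z_0$ we have
\[
Q(e+Je'+f)=2\ip{e}{e'}+Q(f).
\]
So the map $e+Je'+f\mapsto e/32+32Je'+f$ preserves $Q$, and it sends $Y$ to a set of diameter at most $1/8$. A member of the list then achieves diameter at most $1/8+4/64<1/4$. The same member works for all sufficiently late counterexamples, a contradiction.
\end{proof}

We fix $\eta=\theta/512$ and $\Gamma=\sqrt{8/\theta}$.

\subsection{Probing a Cut}\label{sec:probe}
In Sections \ref{sec:probe}--\ref{sec:halving}, $n\ge5$ is fixed. We work with a closed $\gamma$-passive chain of length at most $n$, where $\gamma\ge n^{-c_0}$. The constants may depend on $c_0$, which in our application depends only on $d$. The \emph{target} is an unknown $\sigma$-admissible sequence $\xi^\star$, and we know a number $r$ with $\max_j\|\xi_j^\star\|\le r$.

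A \emph{cell} of radius $\rho$ at cut $j$ is a frame in which $\xi_j^\star$ is known to have norm at most $\rho$. All cells below have radius at most $r$ and norm at most $n^C$, so their centers have norm at most $n^Cr$. If both ends of an interval have cells, an \emph{input from the cells} is an input, written in the two frames, whose two parts have norms at most the respective radii.

The recursion is built on the following task. A \emph{halving call} receives a closed chain, an approximation of its trajectory, and a bound on the error at every cut. It returns an approximation that satisfies half that bound. A \emph{solve} is a sequence of $O(\log n)$ halving calls, and so it reduces the error by any prescribed factor $n^C$.

By \eqref{eq:energy}, if $\sigma\le r^2$, then the trajectory of an input from the cells has norm at most $n^Cr$. One solve on the closed interval, started from zero, therefore gives its interior states with error $n^{-C}r$. We then evaluate the two end links, each in the frame of its cell at the outer cut and in standard coordinates at the inner cut. These maps are nonexpansive, so we obtain the output with the same order of accuracy. We count these evaluations as part of the solve. On an interval of length one, a solve is just one evaluation of the link.

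\begin{definition}
An interval $[u,v]$ with end cells carries a wave at level $\rho$ if both cells have radius at most $\Gamma\rho$ and we know two inputs from the cells whose trajectories $\zeta^0,\zeta^1$ satisfy
\[
\theta\rho^2/8\le\pm Q(\zeta_j^1-\zeta_j^0)\le4\rho^2\qquad(u\le j\le v),
\]
with one known sign for all $j$.
\end{definition}

\begin{lemma}[Probe]\label{lem:probe}
Let $u<j<v$, and suppose that $u$ and $v$ have cells of radius $\rho$, where $n^{-C}r\le\rho\le r$ and $\sigma\le(\eta\rho/2)^2$. Using $O(\log n)$ solves on $[u,j]$ and $[j,v]$, one can find a cell at $j$, of radius at most $\Gamma\rho$ and norm at most $32(2r/\rho)^5$, together with a correct label from this list:
\begin{itemize}
\item \emph{small}: the cell at $j$ has radius $\rho/2$;
\item \emph{left}: $[u,j]$ carries a wave at level $\rho$;
\item \emph{right}: $[j,v]$ carries a wave at level $\rho$.
\end{itemize}
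\end{lemma}

\begin{proof}
Start with the standard coordinates at $j$, which form a cell of radius $s=r$. While $s>\rho/2$, do the following in the current frames.

Choose an $\eta s$-net of the inputs of $[u,j]$ from the cells. It has $O(1)$ elements because $\rho<2s$. For each element, compute the state of its trajectory at $j$ with error $\eta s$, and call the set of results $Y_{\rm left}$. Define $Y_{\rm right}$ from $[j,v]$ in the same way. Apply \eqref{eq:energy} to the net point closest to the input of the target. Since $\sqrt\sigma\le\eta s$, the output difference is at most $2\eta s$. Hence $\xi_j^\star$ is within $4\eta s$ of each of the two sets. Let $Y$ consist of the points of $Y_{\rm left}$ that have norm at most $2s$ and lie within $8\eta s$ of $Y_{\rm right}$. Then $\xi_j^\star$ is within $4\eta s$ of $Y$.

Suppose that $|Q(y-y')|\le\theta s^2$ for all $y,y'\in Y$. Compose the current frame with the matrix from Lemma \ref{lem:shrink}, centered at a point of $Y$. In the new frame the target has norm at most $s/4+32\cdot4\eta s\le s/2$. Replace $s$ by $s/2$ and continue. If we reach $s\le\rho/2$, the label is \emph{small}.

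Otherwise some $y,y'\in Y$ have $|Q(y-y')|>\theta s^2$. Each of these points is within $9\eta s$ of the state at $j$ of an exact trajectory on $[u,j]$, and also of one on $[j,v]$. Replacing $y,y'$ by such states changes $Q(y-y')$ by at most $18\eta s(8s+18\eta s)\le\theta s^2/2$. If $Q(y-y')>0$, use the two trajectories on $[u,j]$. Their difference satisfies
\[
\theta s^2/2\le Q(\Delta_j)\le\dots\le Q(\Delta_u)\le\|\Delta_u^+\|^2\le4\rho^2 .
\]
Thus $s\le\Gamma\rho$, and since $s>\rho/2$ the label \emph{left} is correct. If $Q(y-y')<0$, the two trajectories on $[j,v]$ satisfy $-\theta s^2/2\ge Q(\Delta_j)\ge\dots\ge Q(\Delta_v)\ge-4\rho^2$, and the label \emph{right} is correct.

There are at most $1+\log_2(2r/\rho)$ passes, and each multiplies the norm of the frame by at most $32$.
\end{proof}

The bound on the norm of the new cell does not involve the frames at $u$ and $v$. Norms therefore do not accumulate when probes are repeated, as they are in the next lemma.

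\begin{lemma}\label{lem:partition}
Let $\sigma=0$. Suppose that $u$ and $v$ have cells of radius $\rho\in[n^{-C}r,r]$, and let $n^{-C}\le\delta<1$. Using $O(\log^3n)$ solves on subintervals, one can divide $[u,v]$ into $O(\log(2/\delta))$ pieces, with a cell of radius at most $\Gamma\rho$ at each new endpoint. Each piece is a single link, or carries a wave at a level in $[\delta\rho,\rho]$, or has two end cells of radius at most $\delta\rho$.
\end{lemma}

\begin{proof}
Give $u$ the label left and $v$ the label right. Other cuts receive a label and a cell from Lemma \ref{lem:probe} the first time they are inspected. By bisection, find a cut $i$ labeled left such that $i+1$ is not. If $i+1$ is labeled right, use the pieces $[u,i]$, $[i,i+1]$, $[i+1,v]$. Here and below we omit intervals of length zero.

Otherwise $i+1$ is labeled small. By bisection on $[i+1,v]$, find $j\ge i+1$ such that $j+1$ is labeled right and $j$ is not. If $j$ is labeled left, use the pieces $[u,j]$, $[j,j+1]$, $[j+1,v]$. If $j$ is labeled small, use $[u,i]$, $[i,i+1]$, $[j,j+1]$, $[j+1,v]$, and repeat the construction on $[i+1,j]$, whose end cells have half the radius. Stop repeating once this radius is at most $\delta\rho$.

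Each bisection maintains only the labels of its two current endpoints, so the labels need not be ordered along the interval. There are $O(\log(2/\delta))$ repetitions, each with $O(\log n)$ probes.
\end{proof}

\subsection{Reducing the Width along a Wave}
On an interval that carries a wave, the component of any trajectory along the wave has bounded variation. We guess this component at all cuts at once, solve for the remaining components, and improve the guess by multiplicative weights.

\begin{lemma}\label{lem:wave}
Let the chain have width at most $b$. Suppose that $[u,v]$ has length at least two and carries a wave at level $\rho\in[n^{-C}r,r]$, and let $n^{-C}\le\delta\le1$. After two preliminary solves on $[u,v]$, the output belonging to any input from the cells can be computed with error $\delta\rho$ in $O(\delta^{-4}\log n)$ rounds. A round consists of one solve on a closed $(\gamma^2/C)$-passive chain of length $v-u$ and width at most $b-1$, one evaluation of each link, and $O(\log n)$ further time. The links of these chains are restrictions of the given links.
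\end{lemma}

\begin{proof}
Scale so that $\rho=1$. Reversing the chain and exchanging $V^+$ with $V^-$ changes the sign of $Q$, so we may assume that the wave has positive sign. Any two inputs from the cells are within distance $C_0=4\Gamma$. Let $\zeta$ be the trajectory of the given input, and let $o^\star$ be its output.

\emph{Step 1: Approximating the wave.}
The preliminary solves give $\tilde\zeta_j^0,\tilde\zeta_j^1$ within $\tau=n^{-C}$ of $\zeta_j^0,\zeta_j^1$ for $u<j<v$. For the analysis, put $\tilde\zeta^i=\zeta^i$ at $u$ and $v$. For any state $\xi$,
\[
|Q(\xi-\tilde\zeta_j^i)-Q(\xi-\zeta_j^i)|\le2\tau\|\xi-\zeta_j^i\|+\tau^2\le\gamma\|\xi-\zeta_j^i\|^2+2\tau^2/\gamma .
\]
Choose $\tau^2\le\gamma/(4n)$. By \eqref{eq:passive}, every pair $(\xi,\xi')$ on link $j$ then satisfies
\begin{equation}\label{eq:almost}
Q(\xi'-\tilde\zeta_j^i)\le Q(\xi-\tilde\zeta_{j-1}^i)+1/n,\qquad i=0,1.
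\end{equation}
For $u<j<v$, let $\omega_j=\tilde\zeta_j^1-\tilde\zeta_j^0$ and $\lambda_j=Q(\omega_j)$. By \eqref{eq:energy}, $\|\omega_j\|^2\le C/\gamma$. For small enough $\tau=n^{-C}$, the number $\lambda_j$ is within $\theta/(16n)$ of $Q(\zeta_j^1-\zeta_j^0)$, which is monotone in $j$. Hence $\theta/16\le\lambda_j\le5$, and $(\lambda_j)$ has total variation at most $5$. Define the affine function
\begin{equation}\label{eq:h}
h_j(\xi)=\ip{\xi-\tilde\zeta_j^0}{J\omega_j}-\tfrac12\lambda_j=\tfrac12\big[Q(\xi-\tilde\zeta_j^0)-Q(\xi-\tilde\zeta_j^1)\big].
\end{equation}

\emph{Step 2: The set of guesses.}
Put $y_j^\star=h_j(\zeta_j)$. The sequence $Q(\zeta_j-\tilde\zeta_j^i)$ is at most $C_0^2$ at $u$ and at least $-C_0^2$ at $v$. By \eqref{eq:almost}, its increases sum to at most $1$. Its values and its total variation are therefore $O(1)$. The same follows for $y_j^\star$ by \eqref{eq:h}, and then for $\psi_j=y_j^\star/\lambda_j$.

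Let $\mathcal A$ be the set of vectors $(s_j\lambda_j)_{u<j<v}$, where $s$ ranges over the sequences of signs $\pm1$ with at most one change of sign. This set is symmetric and has at most $2n$ elements. The identity
\[
\psi_j=\tfrac12(\psi_{u+1}+\psi_{v-1})+\sum_{l=u+1}^{v-2}\tfrac12(\psi_{l+1}-\psi_l)\operatorname{sign}(j-l-\tfrac12)
\]
shows that $y^\star\in\mathcal Y:=C_1\conv\mathcal A$ for a constant $C_1\ge1$. Every $y\in\mathcal Y$ has $|y_j|\le5C_1$. We write $\|\phi\|_*=\max_{a\in\mathcal A}\ip{a}{\phi}$.

\emph{Step 3: The reduced chain.}
At each interior cut, choose a frame centered at $\tilde\zeta_j^0$ whose matrix sends $\omega_j$ to $\sqrt{\lambda_j}\,e_1$, where $e_1$ is the first unit vector of $V_j^+$. Orthogonal maps of $V_j^+$ and $V_j^-$, followed by one hyperbolic rotation, give such a frame. Its norm is $(\|\omega_j^+\|+\|\omega_j^-\|)/\sqrt{\lambda_j}\le C/\sqrt\gamma$. In this frame $h_j$ equals $\sqrt{\lambda_j}$ times the first coordinate, minus $\lambda_j/2$.

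Given $y\in\mathcal Y$, disconnect the first coordinate at every interior cut $j$. That is, discard it as an output of link $j$, and prescribe it as an input of link $j+1$ so that $h_j=y_j$. Close the ends with the given input. We obtain a closed $(\gamma^2/C)$-passive chain of width at most $b-1$. The prescribed first coordinates are $O(1)$, so comparison with $\zeta^0$ shows that each reduced link sends zero to a vector of norm $O(1)$. The trajectory of the reduced chain thus has norm at most $n^C$, and one solve finds it with error $n^{-C}$.

In the original chain, this trajectory gives two states at each interior cut. The state $\xi_j'$ is seen by link $j$, the state $\xi_j$ is seen by link $j+1$, and
\[
\xi_j-\xi_j'=\phi_j\omega_j,\qquad h_j(\xi_j)=y_j
\]
for some $\phi_j\in\mathbb R$. Let $\xi_u$ and $\xi_v'$ be the end states, and let $o(y)$ be the output. One further evaluation of each link in its frames gives $\phi$ and $o(y)$ with error $n^{-C}$.

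\emph{Step 4: Two inequalities.}
For any state $\chi$ at an interior cut $j$,
\begin{equation}\label{eq:jump}
Q(\xi_j-\chi)-Q(\xi_j'-\chi)=2\phi_j(y_j-h_j(\chi))-\lambda_j\phi_j^2\le2\phi_j(y_j-h_j(\chi)).
\end{equation}
Take $\chi=\zeta_j$, and sum \eqref{eq:jump} over the cuts and \eqref{eq:passive} over the links. The inputs at the ends agree, so
\begin{equation}\label{eq:first}
\|o(y)-o^\star\|^2\le2\ip{\phi}{y-y^\star}.
\end{equation}

Next fix a sign sequence $s$ with at most one change. We follow $Q(\cdot-\tilde\zeta^i)$ from $u$ to $v$, using $i=0$ at the cuts where $s_j=-1$ and $i=1$ at those where $s_j=1$. If $s_l\ne s_{l+1}$, we change $i$ at the state $\xi_l$, just after the jump at $l$. The quantity starts at most at $C_0^2$ and ends at least at $-C_0^2$. The links increase it by at most $1$ in total, by \eqref{eq:almost}. The jump at $j$ increases it by at most $2\phi_jy_j-s_j\lambda_j\phi_j$, by \eqref{eq:jump} and $h_j(\tilde\zeta_j^i)=s_j\lambda_j/2$. The change of $i$ increases it by at most $2|y_l|\le10C_1$, by \eqref{eq:h}. Maximizing over $s$ gives
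\begin{equation}\label{eq:second}
\|\phi\|_*\le2\ip{\phi}{y}+C_2,\qquad C_2=2C_0^2+10C_1+1.
\end{equation}

\emph{Step 5: Improving the guess.}
Let $\mu=\delta^2/(8(C_2+3))$. Compute an approximation $\tilde\phi$ of $\phi$ so accurately that \eqref{eq:first} and \eqref{eq:second} hold for $\tilde\phi$ with additive errors $\mu$ and $1$. Multiply these inequalities by $1-\mu$ and $\mu$, respectively, and add them. Since $\mu\le\frac12$,
\begin{equation}\label{eq:combined}
\tfrac12\|o(y)-o^\star\|^2+\mu(1+\|\tilde\phi\|_*)-\mu(C_2+3)\le2\ip{\tilde\phi}{y-(1-\mu)y^\star}.
\end{equation}
Apply Theorem \ref{thm:mw} for $\bar t=\lceil16C_1^2\ln(2n)/\mu^2\rceil$ rounds. In round $t$ use the guess $y^t=C_1a^t$ and the loss $\ell^t=\nu_t\tilde\phi^t$, where $\nu_t=1/(1+\|\tilde\phi^t\|_*)$. Multiply \eqref{eq:combined} by $\nu_t$ and sum over $t$. Since $(1-\mu)y^\star\in\mathcal Y$,
\[
\tfrac12\sum_t\nu_t\|o(y^t)-o^\star\|^2+\mu\bar t-\mu(C_2+3)\sum_t\nu_t\le4C_1\sqrt{\bar t\ln(2n)}\le\mu\bar t .
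\]
The mean of $\|o(y^t)-o^\star\|^2$ with weights $\nu_t$ is thus at most $2\mu(C_2+3)=\delta^2/4$. By convexity, the weighted mean of the computed outputs is within $\delta$ of $o^\star$. In each round, the numbers $\ip{a}{\tilde\phi^t}$ for $a\in\mathcal A$ and the vector $a^t$ are obtained from prefix sums in time $O(\log n)$.
\end{proof}

\subsection{Efficient Computation of a Halving Call}\label{sec:halving}

\begin{theorem}\label{thm:halving}
Consider a closed $\gamma$-passive chain of length at most $n$ with $\gamma\ge n^{-c_0}$. A halving call with error bound $r$ can be carried out in time $W(n)$, with one processor per link and queries of unit cost. All queries are made within distance $n^{C\log n}r$ of the given approximation, with tolerance at least $n^{-C\log n}r$.
\end{theorem}

\begin{proof}
Move the origin to the given approximation, and take the trajectory as the target, with $\sigma=0$. Put
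\[
m=\big\lceil\exp\sqrt{\log n\log\log n}\,\big\rceil,\qquad \delta=\delta_0/m^2,
\]
where $\delta_0\le1/384$ is a small constant. Suppose that the chain has length at most $m^h$ and width at most $b$. If $h=0$ or $b=0$, there is nothing to compute. Otherwise divide the chain into at most $m$ blocks of length at most $m^{h-1}$, and call their endpoints the \emph{main cuts}. The standard coordinates are cells of radius $r$ at these cuts. We describe a \emph{phase}, which turns cells of radius $\rho$ at the main cuts into cells of radius $\rho/2$.

\emph{Tables.}
Apply Lemma \ref{lem:partition} to all blocks in parallel. For each piece we form a table of pairs of end states, written in the frames of its cells. If both cells have radius at most $\delta\rho$, the only entry is $(0,0)$. For any other piece, take a $\delta\rho$-net of the inputs from the cells, of size at most $\delta^{-C}$, and compute each output with error $\delta\rho$. We use Lemma \ref{lem:eval} for a single link and Lemma \ref{lem:wave} otherwise. Delete the entries that contain a state of norm greater than $(\Gamma+3)\rho$. The tables have two properties.
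\begin{enumerate}
\item By \eqref{eq:energy}, the pair of end states of the target is within $3\delta\rho$ of an entry.
\item For the difference of two entries of one table, $Q$ at the right end exceeds $Q$ at the left end by at most $C\delta\rho^2$. This is trivial for the table $\{(0,0)\}$. In the other tables, each entry has norm $O(\rho)$ and is within $\delta\rho$ of the end states of a trajectory.
\end{enumerate}

\emph{New cells.}
Call a choice of one entry from every table \emph{consistent} if the two states chosen at each common endpoint are within $6\delta\rho$ of each other. The entries close to the target form a consistent choice. For the difference of two consistent choices, $Q$ is zero at both ends of the closed chain. It increases by at most $C\delta\rho^2$ across each piece and at each common endpoint. At every endpoint, therefore,
\[
|Q|\le Cm\log(2/\delta)\,\delta\rho^2\le\theta\rho^2,
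\]
provided that $\delta_0$ is small enough.

For an interior main cut $j$, let $Y_j$ be the set of states of norm at most $2\rho$ that the piece to the left of $j$ takes at $j$ in some consistent choice. One forward and one backward pass through the tables compute all the sets $Y_j$ in time $m^C$. The state $\xi_j^\star$ is within $3\delta\rho$ of $Y_j$. Lemma \ref{lem:shrink} now gives a cell, centered at a point of $Y_j$, of radius $\rho/4+96\delta\rho\le\rho/2$. This completes the phase.

\emph{Output.}
After $O(\log n)$ phases the radius satisfies $\rho\le r\sqrt\gamma/8$, and the frames still have norm at most $n^C$. On each block, take the trajectory with input zero in the frames. By \eqref{eq:energy}, it is within $\sqrt{2/\gamma}\,\rho\le r/4$ of the target at every cut of the block. One solve per block computes it with error $r/4$ in standard coordinates. This completes the halving call.

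\emph{Precision.}
A recursive call of the same width has the same $\gamma$, and a call from Lemma \ref{lem:wave} of smaller width has $\gamma^2/C$. The width drops at most $2d$ times, so all passivity constants stay above $n^{-C}$, and all exponents above can be chosen uniformly. From a call to one of its subcalls, the error bound changes by a factor between $n^{-C}$ and $n^C$. The frames involved have norm at most $n^C$, and the centers and prescribed inputs are at most $n^C$ times the error bound. The recursion has depth $O(\log n)$, and restrictions compose. Every evaluation of a link is therefore a single application of Lemma \ref{lem:eval} to a link of the original chain, with $\lambda$, $E/r$, and $r/\tau$ at most $n^{C\log n}$. It takes $O(\log^2n)$ queries of the stated kind.

\emph{Time.}
Let $t(b,h)$ be the time of a call. Counting phases, solves, and halving calls per solve, each block makes at most $L_1=C\log^5n$ recursive calls of width at most $b$. This count includes the preliminary solves of Lemma \ref{lem:wave}, which are shared by all entries of a table. Since $m\ge\log n$, the number of calls of smaller width per block and all the remaining time are bounded by $L_2=m^C$. The blocks run in parallel, so
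\[
t(b,h)\le L_1\,t(b,h-1)+L_2\,t(b-1,h-1)+L_2 .
\]
Induction on $h$ gives $t(b,h)\le(3L_1)^hL_2^{b+1}$. For $b\le2d$ and $h=\lceil\log n/\log m\rceil$, both factors are at most $\exp(C\sqrt{\log n\log\log n})$.
\end{proof}

\subsection{Chains with Weak Damping}
High accuracy in Problem 1 will require a passivity constant far smaller than $n^{-C}$. To handle this, we keep a cell at every cut and add damping in the frames of those cells.

\begin{theorem}\label{thm:chain}
Consider a closed $\gamma_0$-passive chain of length $n\ge5$, with $\gamma_0>0$, whose links can be evaluated at unit cost. Suppose that its trajectory $\xi^\star$ satisfies $\max_j\|\xi_j^\star\|\le r_0$ for a known $r_0$. For every $p\ge1$, the trajectory can be computed with error $2^{-p}r_0$ at every cut in time $W(n)(p+\log(1/\gamma_0))^2$ on $n$ processors.
\end{theorem}

\begin{proof}
Suppose that all cuts have cells of radius $\rho$ for $\xi^\star$. We show how to obtain cells of radius $\rho/2$. For this purpose, regard the current frames as standard coordinates. In them the links $S_j$ are nonexpansive. Let
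\[
h=\lceil\log_2n\rceil,\qquad\rho_0=\frac{\rho}{2\Gamma^h},\qquad\gamma=\frac{\eta^2}{128\,n\,\Gamma^{2h}}\ge n^{-C},
\]
and consider the $\gamma$-passive chain with links $(1-2\gamma)S_j$.

Let $a^\star$ be the input of $\xi^\star$ at link $j$. For any input $a$,
\[
\dout:=S_j(a^\star)-(1-2\gamma)S_j(a)=(1-2\gamma)\big(S_j(a^\star)-S_j(a)\big)+2\gamma S_j(a^\star).
\]
Since $\|S_j(a^\star)\|^2\le2\rho^2$, convexity gives $\|\dout\|^2\le(1-2\gamma)\|\din\|^2+4\gamma\rho^2$. Hence
\[
(1+\gamma)\|\dout\|^2\le(1-\gamma)\|\din\|^2+8\gamma\rho^2.
\]
Summing over links shows that $\xi^\star$ is $\sigma$-admissible for the damped chain, with $\sigma=8n\gamma\rho^2=(\eta\rho_0/2)^2$.

We may thus apply Lemma \ref{lem:probe} to the damped chain, with target $\xi^\star$ and $r=\rho$. The cuts $0$ and $n$ trivially have cells of radius $\rho_0$. Probe the middle cut, then the middle cuts of the two halves in parallel, and so on. After $i$ generations, every cut reached so far has a cell of radius $\Gamma^i\rho_0$. After $h$ generations all cuts have cells of radius $\rho/2$, and these have norm at most $n^C$ relative to the previous frames. By Theorem \ref{thm:halving}, this takes time $W(n)$ if queries to the damped chain have unit cost.

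Start with the original coordinates and $\rho=r_0$, and repeat the construction $\bar\imath=\lceil p+\log_2(1/\gamma_0)\rceil+2$ times. Relative to the original coordinates, all frames have norm at most $n^{C\bar\imath}$ and all centers have norm at most $n^{C\bar\imath}r_0$. By Lemma \ref{lem:eval} and the bounds on queries in Theorem \ref{thm:halving}, a query to a damped chain costs $O(\bar\imath\log n+\log^2n)$ operations on the original link. The total time is $W(n)\bar\imath^{\,2}$.

Finally, evaluate each original link at input zero in the last frames, with error $2^{-p-1}r_0$. By \eqref{eq:energy}, the exact pair is within $\sqrt{2/\gamma_0}\,2^{-\bar\imath}r_0\le2^{-p-1}r_0$ of $\xi^\star$ in the original coordinates.
\end{proof}

\subsection{The Quadratic Program as a Chain}\label{sec:qp}
Group the unknowns as $x_i=(z_i,w_i)\in\X_i=\D_i\times\K_i^\circ$, where $w_{N+1}$ is empty. Let $x_{-1}$ and $x_{N+2}$ be empty as well. Put $F_{-1}=0$, and for $0\le i\le N+1$ define
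\[
F_i(x_i,x_{i+1})=\Big(\big(P_iz_i+q_i+A_i^\top w_i,\ g_i-A_iz_i-B_iz_{i+1}\big),\ \big(B_i^\top w_i,\ 0\big)\Big),
\]
omitting terms that involve empty vectors. These affine maps are monotone, their sum is $F$, and their Lipschitz constants are at most
\[
\kappa=1+\|P\|+\|H\|.
\]

We build a closed chain of length $n=2N+5$. A state consists of two vectors $x,f$ of equal length, with $\xi^\pm=(x\pm f)/2$, so that $Q=\ip{x}{f}$. Subscripts $L$ and $R$ refer to the left and right cuts of a link. The chain alternates between two kinds of links, and it begins and ends with an affine one.
\begin{itemize}
\item \emph{Affine link $i$}, for $-1\le i\le N+1$, imposes $(f_L,-f_R)=F_i(x_L,x_R)$. It sends the input $a$ to the output $(I+F_i)^{-1}(2a)-a$.
\item \emph{Projection link $i$}, for $0\le i\le N+1$, lies between affine links $i-1$ and $i$. It imposes $x_L=x_R$ and $f_L-f_R\in N_{\X_i}(x_L)$. For the input $(a_L,a_R)$ we have $x_L=\pi_{\X_i}(a_L+a_R)$, and the output is $(x_L-a_L,\,x_L-a_R)$.
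\end{itemize}
By monotonicity this chain is $0$-passive. Its width is at most $2d$, and each link can be evaluated in time $O(1)$.

\begin{theorem}[Horizon step]\label{thm:horizon}
Suppose that $\Fix(T)\ne\emptyset$. Given a point $x^0$ and an integer $p\ge2$, one can compute in time $W(n)p^2$ a point $X(p)\in\X$ and a vector $e\in(F+N_{\X})(X(p))$ such that, for every $x^\star\in\Fix(T)$,
\[
\|e\|\le C\kappa^22^{-p}\|x^0-x^\star\|,\qquad\|X(p)-x^\star\|\le C\kappa\|x^0-x^\star\| .
\]
\end{theorem}

\begin{proof}
Every cut belongs to exactly one affine link. For a point $x$, define states $\xi(x)$ by taking $(x_L,x_R)=(x_i,x_{i+1})$ on affine link $i$, with the vectors $f$ that this link imposes. The map $x\mapsto\xi(x)$ has Lipschitz constant at most $C\kappa$. At projection link $i$, the vector $f_L-f_R$ is the $i$th block of $-F(x)$. Hence $\xi(x^\star)$ is a fixed point of the nonexpansive map $\mathcal S$ of the chain.

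Move the origin to $\xi(x^0)$, and let $\Omega=\|\xi(x^\star)\|\le C\kappa\|x^0-x^\star\|$. Put $\gamma_0=2^{-p}$, and let $\bar\xi$ be the fixed point of $(1-2\gamma_0)\mathcal S$. From
\[
\|\bar\xi-\xi(x^\star)\|\le(1-2\gamma_0)\|\bar\xi-\xi(x^\star)\|+2\gamma_0\Omega
\]
we get $\|\bar\xi-\xi(x^\star)\|\le\Omega$. Therefore $\|\bar\xi-\mathcal S\bar\xi\|=2\gamma_0\|\mathcal S\bar\xi\|\le4\gamma_0\Omega$. Moreover, $\|\bar\xi\|$ is at most the computable number $r_0=\|\mathcal S(0)\|/(2\gamma_0)$, and $r_0\le\Omega/\gamma_0$.

The chain of $(1-2\gamma_0)\mathcal S$ is $\gamma_0$-passive. Theorem \ref{thm:chain} gives, in time $W(n)p^2$, a point $\xi$ within $\gamma_0^2r_0/\sqrt n$ of $\bar\xi$ at every cut. (If $r_0=0$, take $\xi=0$.) It follows that
\[
\|\xi-\mathcal S\xi\|\le6\gamma_0\Omega,\qquad\|\xi-\xi(x^\star)\|\le2\Omega.
\]

Evaluate each undamped link at its input from $\xi$. This gives an exact pair on every link, and thus two versions of every state. The differences between the versions have total Euclidean norm $\|\xi-\mathcal S\xi\|$. From projection link $i$, read off the $i$th block $x_L$ of $X(p)$ and the $i$th block $f_L-f_R$ of a vector $\nu\in N_{\X}(X(p))$. Comparing with the versions on the affine links gives $\|F(X(p))+\nu\|\le C\kappa\|\xi-\mathcal S\xi\|$. This is the first estimate, with $e=F(X(p))+\nu$. The second follows from $\|\xi-\xi(x^\star)\|\le2\Omega$, because projections are nonexpansive.
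\end{proof}

\begin{remark}
If $P$ is positive definite, as in \cite{luo2025}, the horizon step also approximates the optimal $z^\star$. Let $z$ be the primal part of $X(p)$. By monotonicity of $N_{\X}$,
\[
\lambda_{\min}(P)\|z-z^\star\|^2\le\ip{e}{X(p)-x^\star}\le C\kappa^32^{-p}\|x^0-x^\star\|^2 .
\]
\end{remark}

\section{Global Convergence for Newton-PIPG with a Horizon Step}\label{sec:global}
Algorithm \ref{algo} accepts a Newton step when the step reduces the residual by a fixed factor. After a rejection it takes the better of the PIPG update and the horizon step, and doubles the precision of the next horizon step. Unlike the method of \cite{luo2025}, it places no bound on the length of the Newton step. It needs no knowledge of the distance to a solution.

\begin{algorithm}
\caption{Newton-PIPG with a horizon step}
\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Require} $c\in(0,1)$ and an initial point $x^0$
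\STATE \textbf{Initialize} $p=2$
\FOR{$k=0,1,2,\dots$}
\STATE Let $\Delta x^k$ be zero or the Newton step at $x^k$
\IF{$\|R(x^k+\Delta x^k)\|_M\le c\|Rx^k\|_M$}
\STATE $x^{k+1}=x^k+\Delta x^k$
\ELSE
\STATE Compute $X(p)$ from $x^0$ by Theorem \ref{thm:horizon}
\STATE Let $x^{k+1}$ minimize $\|Rx\|_M$ over $x\in\{Tx^k,X(p)\}$
\STATE $p\leftarrow2p$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
Consider Problem 1 with stage dimension at most $d$, and let $n=2N+5$. Suppose that $\alpha,\beta>0$, that $\alpha(\|P\|+\beta\|H\|^2)<1$, and that $\Fix(T)\ne\emptyset$. For $\epsilon>0$ put
\[
\mathcal L=\log_2\Big(4+\kappa^2\big(\|M\|+\|M^{-1}\|\big)^{1/2}\,\frac{\operatorname{dist}(x^0,\Fix(T))}{\epsilon}\Big).
\]
Then Algorithm \ref{algo} has the following properties, where $C$ depends only on $d$.
\begin{enumerate}
\item The residual $\|Rx^k\|_M$ is nonincreasing, and it is at most $\epsilon$ for all
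\[
k\ge\mathcal L/\log_2(1/c)+\log_2\mathcal L+C.
\]
\item On $O(n)$ processors, all horizon steps taken before the residual is at most $\epsilon$ need total time at most
\[
\exp\big(C\sqrt{\log n\log\log n}\big)\,\mathcal L^2 .
\]
The rest of each iteration consists of at most one Newton step and $O(\log n)$ further time.
\item If Assumption \ref{as:regular} holds and $\Delta x^k$ is always the Newton step, then only finitely many horizon steps are taken, and $x^k$ converges to $x^\star$ quadratically.
\end{enumerate}
\end{theorem}

\begin{proof}
The residual is nonincreasing by the acceptance test and \eqref{eq:firm}. Taking $x'\in\Fix(T)$ in \eqref{eq:firm} gives
\[
\|Rx^0\|_M\le\|M\|^{1/2}\operatorname{dist}(x^0,\Fix(T))\le2^{\mathcal L}\epsilon.
\]
So the residual is at most $\epsilon$ after $\lceil\mathcal L/\log_2(1/c)\rceil$ acceptances. By Theorem \ref{thm:horizon} and Lemma \ref{lem:pipg}, $\|RX(p)\|_M\le C2^{\mathcal L-p}\epsilon$. The $i$th rejection uses $p=2^i$, so the residual is also at most $\epsilon$ after $\log_2\mathcal L+C$ rejections. This proves the first claim.

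Until then the values of $p$ form a geometric sequence bounded by $C\mathcal L$. Summing the times $W(n)p^2$ proves the second claim, since $T$ and $\|\cdot\|_M$ can be evaluated in time $O(\log n)$.

For the third claim, fix $t>0$. Let $\|x-x^\star\|_M\ge t$, and let $x'$ be the point of the segment $[x^\star,x]$ with $\|x'-x^\star\|_M=t$. Applying \eqref{eq:firm} to the pairs $x,x'$ and $x',x^\star$ gives
\[
t\|Rx\|_M\ge\ip{Rx}{x^\star-x'}_M\ge\ip{Rx'}{x^\star-x'}_M\ge\|Rx'\|_M^2 .
\]
Since $x^\star$ is the only fixed point, the right side has a positive minimum on the sphere of radius $t$. By the first claim $Rx^k\to0$, and hence $x^k\to x^\star$. For large $k$, the first inequality in \eqref{eq:newton} shows that the Newton step is accepted, and the second gives the quadratic rate.
\end{proof}

\begin{remark}
In the setting of \cite{luo2025}, a Newton step reduces to a symmetric block tridiagonal system that is positive definite whenever it is nonsingular. Cyclic reduction solves it in time $O(\log n)$. For fixed $c$, the whole run then takes time \eqref{eq:headline}. If Jacobians of the projections are not available, the choice $\Delta x^k=0$ gives the same bound from projections alone.
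\end{remark}

\begin{remark}\label{rem:semialgebraic}
Suppose that each $\D_i$ is given by a bounded number of polynomial inequalities of bounded degree. This covers boxes, balls, second-order cones, half-spaces, and affine subspaces. Then $\mathcal L^2$ can be replaced by $\mathcal L\log\mathcal L$, with $C$ also depending on these bounds.

Indeed, the second factor $\bar\imath$ in the proof of Theorem \ref{thm:chain} comes only from evaluating an original link in a given pair of frames. For such sets, the required pair is the unique solution of a first-order formula over the reals with a bounded number of variables and polynomials of bounded degree. Renegar \cite{renegar1992} shows that a solution of such a formula in a ball of radius $E$ can be approximated with error $\tau$ by $O(\log\log(3+E/\tau))$ operations. Here $\log(E/\tau)=O(\bar\imath\log n+\log^2n)$, so the factor $\bar\imath$ is replaced by $\log\bar\imath$.
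\end{remark}

\section{Restrictions and Relaxation}\label{sec:restrictions}
The main restriction is that the stage dimension is fixed. The nets have size exponential in $d$, the passivity constant is squared each time the width drops, and $\theta$ comes from a compactness argument. The horizon step as described is thus not a practical replacement for a Riccati recursion. Our bounds count real arithmetic operations and do not address floating-point stability. The gain over \cite{dong2021,gu2023} is in parallel time and in needing only projections, since those methods already have nearly linear work. For general convex sets our dependence on $\mathcal L$ is quadratic, so \eqref{eq:headline} improves on $\sqrt N\mathcal L$ in the range $\mathcal L\le N^{1/2-\delta}$, for any fixed $\delta>0$ and large $N$. Remark \ref{rem:semialgebraic} extends this range to $\log\mathcal L\le N^{1/2-\delta}$ for the usual constraint sets.

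Other restrictions can be relaxed. The proof of Theorem \ref{thm:horizon} uses neither the symmetry of $P$ nor the form of $\K$. It also holds when $N_{\X_i}$ is replaced by any maximal monotone operator whose resolvents can be evaluated. The horizon step therefore applies to general conic couplings between neighboring time points, and to nonsmooth stage costs such as the exact $L_1$ penalty. Theorem \ref{thm:chain} does not refer to an optimization problem at all.

\section{Conclusion and Future Work}
Adding a horizon step to Newton-PIPG gives a worst-case guarantee for every instance with a primal-dual solution. At fixed stage dimension, the parallel time is subpolynomial in the horizon, the work is almost linear, and both are polylogarithmic in the accuracy. At a regular solution the method eventually takes only Newton steps.

We do not know whether $W(n)$ can be replaced by a power of $\log n$ for general convex sets. It would also be useful to extend the argument from chains to scenario trees, and to find a version of Lemma \ref{lem:wave} with constants small enough for implementation.

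\end{document}
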